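\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vbe}{\bm{\beta}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mD}{\bm{\Delta}}
\newcommand{\hR}{\widehat{\mathbf{R}}}
\newcommand{\hS}{\widehat{\mathbf{S}}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\EX}{E}
\DeclareMathOperator{\PR}{P}

\title{A Short Proof of the Recovery Guarantee for\\
Nonparametric Graphical Model Selection for Time Series}
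\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Jung, Heckel,
B\"olcskei, and Hlawatsch on recovering the conditional independence graph
(CIG) of a high-dimensional Gaussian time series with a thresholded multitask
LASSO. The proof evaluates the LASSO objective on a single sphere, whose radius
is the threshold. It needs no regression model, no oracle inequality, and no
compatibility condition for the estimated spectrum. The theorem is obtained
with its original tuning parameters and under a weaker condition on the sample
size.
\end{abstract}

\section{Introduction}

Suppose that we observe $N$ consecutive samples of a stationary Gaussian
process $\vx[n]\in\mathbb{R}^p$, where $N$ may be far smaller than $p$. The
conditional independence graph (CIG) of the process joins two components if
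they remain dependent given all the others \cite{Dahlhaus}. Jung, Heckel,
B\"olcskei, and Hlawatsch \cite{JHBH} estimate a sparse CIG by carrying
neighborhood regression \cite{MB} over to the frequency domain. They apply a
multitask LASSO (mLASSO) to a Blackman--Tukey spectral estimate and threshold
the result. Their main result \cite[Thm.~4.1]{JHBH} guarantees exact recovery,
for spectrally smooth processes, from a sample size logarithmic in $p$.

The proof is only indicated in \cite{JHBH}: a large deviation bound is to be
combined with the mLASSO analysis of \cite{BvdG}. Written out, that route builds
a regression model and bounds the correlation of its residual with the design.
It then confines the estimation error to a cone, transfers the compatibility
condition from the true to the estimated Gram matrices, and derives an oracle
inequality. The closest work with full proofs that we know is Jung's article
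\cite{Jung} on a variant with a continuum of frequencies. It also passes through
a regression model, obtained by factoring the spectral estimate. Its deviation
bound, as quoted in \cite{JHG}, has a prefactor polynomial in $N$. This leads to
a term $\log N$ that the theorem of \cite{JHBH} does not contain. Related
deviation bounds appear in \cite{Sun,Lamperski}.

\paragraph*{Contributions:}
We replace the chain of deterministic steps above by one inequality. Keeping the
response and the regressors in one vector turns the mLASSO loss into a Hermitian
form, whose estimation error we bound once. On the sphere around the true
coefficients with radius equal to the threshold, the penalty absorbs all of this
error, including its quadratic part. Only the \emph{true} spectrum then needs
to satisfy a compatibility condition. On the probabilistic side, Jensen's
inequality controls all frequencies together, without a union bound over
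frequencies or lags.

The individual devices are known. Locating a minimizer through the values of the
objective on a sphere is used in \cite{FanLi,Rothman,Negahban}, and localization
in the penalty norm under a population compatibility condition is used by van de
Geer \cite{vdG}. The exponential moment calculation for Gaussian quadratic forms
is classical \cite{LM}, as is the spectral bound on the covariance of a
stationary sample (see \cite{BM}). To our recollection, the spectral estimate is
also treated lag by lag in \cite{Jung}. What we add is an arrangement of these
ideas that makes the intermediate results unnecessary.

\paragraph*{Outline:}
Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:gms} recalls the
selection scheme and rewrites its objective. Section~\ref{sec:guarantee} states
and proves the theorem.

\section{Problem Formulation}\label{sec:problem}

Throughout, $\vx[n]\in\mathbb{R}^p$ is a centered stationary Gaussian process
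with summable autocovariance function (ACF) $\mR[m]:=\EX\{\vx[m]\vx^T[0]\}$. Its
spectral density matrix (SDM) $\mS(\theta):=\sum_m\mR[m]e^{-j2\pi\theta m}$
satisfies
\begin{equation}\label{eq:AB}
A\mathbf{I}\preceq\mS(\theta)\preceq B\mathbf{I},\qquad\theta\in[0,1),
\end{equation}
with $0<A\le B<\infty$. The CIG has node set $[p]:=\{1,\dots,p\}$. Distinct
nodes $k,r$ are adjacent exactly when $[\mS^{-1}(\theta)]_{k,r}$ does not vanish
identically \cite{Dahlhaus}. The task is to find the neighborhood $\Nb(r)$ of
every node $r$ from $\vx[1],\dots,\vx[N]$. We assume that $|\Nb(r)|\le s$ for
all $r$, where $s\ge1$, and work with the frequencies $\theta_f:=(f-1)/F$,
$f\in[F]$.

A matrix $\mV\in\mathbb{C}^{p\times F}$ has columns $\vv^{(f)}$ and rows
$\vv_k$, and we put
\[
\|\mV\|:=\sum_{k\in[p]}\|\vv_k\|_2 .
\]
We write $\mV_{\mathcal S}$ for $\mV$ with the rows outside $\mathcal S$ set to
zero, and $\ve_r$ for the $r$th unit vector. As in \cite{Jung},
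$\|\cdot\|_\infty$ is the largest modulus of an entry. (Reading it in
\eqref{eq:mu} below as the maximum row sum would only strengthen the
hypothesis.)

\section{Graphical Model Selection}\label{sec:gms}

The scheme of \cite{JHBH} starts from the Blackman--Tukey estimate
\begin{equation}\label{eq:BT}
\hS(\theta):=\sum_{|m|<N}w[m]\,\hR[m]\,e^{-j2\pi\theta m},
\end{equation}
where $\hR[m]:=\frac1N\sum_{n=1}^{N-m}\vx[n+m]\vx^T[n]$ and $\hR[-m]:=\hR^T[m]$
for $0\le m<N$. The window $w$ is extended by zero to $|m|\ge N$. As in
\cite{JHBH}, it is required to make $\hS(\theta)$ positive semidefinite. The
true and estimated SDMs define two positive semidefinite Hermitian forms on
$\mathbb{C}^{p\times F}$,
\[
Q(\mV,\mY):=\sum_{f\in[F]}\vv^{(f)H}\mS(\theta_f)\,\mathbf{y}^{(f)},\qquad
\hQ(\mV,\mY):=\sum_{f\in[F]}\vv^{(f)H}\hS(\theta_f)\,\mathbf{y}^{(f)} .
\]
We abbreviate $Q(\mV):=Q(\mV,\mV)$, and likewise for $\hQ$.

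Fix a node $r$, and let $\mathcal{V}_r$ be the affine space of matrices in
$\mathbb{C}^{p\times F}$ whose $r$th row consists of ones. The object to be
estimated is the matrix $\mU\in\mathcal{V}_r$ with columns
\[
\vu^{(f)}:=\frac{\mS^{-1}(\theta_f)\,\ve_r}{[\mS^{-1}(\theta_f)]_{r,r}} .
\]
Its rows outside $\Nb(r)\cup\{r\}$ vanish.

\begin{proposition}\label{prop:U}
We have $Q(\mD,\mU)=0$ for every $\mD$ whose $r$th row is zero. Moreover,
$\|\mU\|\le K:=\sqrt{2sFB/A}$.
\end{proposition}

\begin{proof}
The first claim holds because $\mS(\theta_f)\vu^{(f)}$ is a multiple of $\ve_r$.
By \eqref{eq:AB},
\[
A\|\vu^{(f)}\|_2^2\le\vu^{(f)H}\mS(\theta_f)\vu^{(f)}
=1/[\mS^{-1}(\theta_f)]_{r,r}\le B .
\]
Sum over $f$ and apply the Cauchy--Schwarz inequality to the at most
$s+1\le2s$ nonzero rows.
\end{proof}

\begin{algorithm}[\cite{JHBH}]\label{alg}
The inputs are the samples, the window $w$, the number $F$, and
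$\lambda,\eta>0$.

{\bf Step 1:} Evaluate \eqref{eq:BT} at $\theta_1,\dots,\theta_F$.

{\bf Step 2:} For each node $r$, take any minimizer $\hat\vbe$ of
\begin{equation}\label{eq:lasso}
\frac1F\sum_{f\in[F]}\Big[\vbe^{(f)H}\hS(\theta_f)\vbe^{(f)}
-2\Re\big\{\ve_r^T\hS(\theta_f)\vbe^{(f)}\big\}\Big]+\lambda\|\vbe\|
\end{equation}
among the $\vbe\in\mathbb{C}^{p\times F}$ whose $r$th row is zero.

{\bf Step 3:} Return $\widehat\Nb(r):=\{k\ne r:\|\hat\vbe_k\|_2>\eta\}$.
\end{algorithm}

The zero row is deleted in \cite{JHBH}; we keep it so that rows are indexed by
nodes. Now multiply \eqref{eq:lasso} by $F$ and substitute
$\vv^{(f)}=\ve_r-\vbe^{(f)}$. Up to an additive constant, the objective becomes
the convex function
\begin{equation}\label{eq:J}
J(\mV):=\hQ(\mV)+\Lambda\|\mV\|,\qquad\mV\in\mathcal{V}_r,\quad\Lambda:=F\lambda .
\end{equation}
The algorithm thus minimizes $J$ and selects the rows $k\ne r$ of norm greater
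than $\eta$.

\section{Performance Guarantees}\label{sec:guarantee}

We write $s,\rho,\mu,\phi$ for the parameters
$s_{\max},\rho_{\min},\mu^{(h_1)},\phi_{\min}$ of \cite{JHBH}. The class
$\M=\M(s,\rho,\mu,\phi,A,B)$ consists of the processes of
Section~\ref{sec:problem} with the following three properties.
\begin{itemize}
\item \emph{Partial coherence $\rho>0$:} For every node $r$, the associated
matrix $\mU$ satisfies
\begin{equation}\label{eq:rho}
\|\vu_k\|_2\ge\rho\qquad\text{for all }k\in\Nb(r).
\end{equation}
\item \emph{ACF moment $\mu$:}
\begin{equation}\label{eq:mu}
\sum_{m\in\mathbb{Z}}\big|1-w[m](1-|m|/N)\big|\,\|\mR[m]\|_\infty\le\mu .
\end{equation}
\item \emph{Compatibility constant $\phi>0$:}\footnote{This is a condition on
the true SDM, as the footnote accompanying it in \cite{JHBH} specifies.}
For every node $r$ and every $\mD\ne\mathbf{0}$ whose $r$th row is zero,
\begin{equation}\label{eq:phi}
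\|\mD_{\Nb(r)^c}\|\le3\|\mD_{\Nb(r)}\|
\quad\Longrightarrow\quad
|\Nb(r)|\,Q(\mD)\ge\phi^2\|\mD_{\Nb(r)}\|^2 .
\end{equation}
\end{itemize}
It is understood that \emph{some} process in $\M$ has an edge. This is automatic
if the maximum degree $s$ is attained, and otherwise it is necessary (see the
end of this section). The observed process itself may have isolated nodes, or no
edges at all.

\begin{theorem}[{\cite[Thm.~4.1]{JHBH}}]\label{thm}
Let $\vx[n]$ belong to $\M$, let $0<\delta<1$, and put
\[
\lambda:=\frac{\phi^2\rho}{18sF},\qquad\eta:=\frac\rho2,\qquad
\kappa:=\frac{\phi^2\rho}{174}\sqrt{\frac{A}{FB}} .
\]
If
\begin{equation}\label{eq:cond}
N>2^8\log\Big(\frac{4Fp^3}{\delta}\Big)\frac{\|w\|_1^2B^2s^3}{\kappa^2}
\qquad\text{and}\qquad\mu\le\frac{\kappa}{2s^{3/2}},
\end{equation}
then, with probability at least $1-\delta$, Algorithm~\ref{alg} returns
$\widehat\Nb(r)=\Nb(r)$ for all $r\in[p]$.
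\end{theorem}

We prove this with $2^8\log(4Fp^3/\delta)$ replaced by the smaller number
$2^5\log(2p^2/\delta)$. Set $\varepsilon:=\kappa/s^{3/2}$. The parameters satisfy
\begin{equation}\label{eq:const}
\varepsilon K=\frac{18\sqrt2}{174}\,\Lambda<\frac\Lambda6
\qquad\text{and}\qquad\rho\le K .
\end{equation}
The first relation follows by substitution. The second follows from
\eqref{eq:rho} and Proposition~\ref{prop:U}, applied to a process in $\M$ that
has an edge.

\begin{lemma}\label{lem:det}
If $\|\hS(\theta_f)-\mS(\theta_f)\|_\infty\le\varepsilon$ for all $f\in[F]$, then
$\widehat\Nb(r)=\Nb(r)$ for all $r\in[p]$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality in $f$,
\begin{equation}\label{eq:pert}
|\hQ(\mV,\mY)-Q(\mV,\mY)|
\le\varepsilon\sum_{k,l}\sum_f|V_{k,f}|\,|Y_{l,f}|
\le\varepsilon\|\mV\|\,\|\mY\| .
\end{equation}
Fix $r$ and take any $\mU+\mD\in\mathcal{V}_r$ with $\|\mD\|=\rho/2$. Put
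$a:=\|\mD_{\Nb(r)}\|$ and $b:=\|\mD_{\Nb(r)^c}\|$, so that $a+b=\rho/2$. Since
$\mU$ vanishes outside $\Nb(r)\cup\{r\}$ and row $r$ of $\mD$ is zero,
$\|\mU+\mD\|-\|\mU\|\ge b-a$. Proposition~\ref{prop:U} and \eqref{eq:const} give
$Q(\mD,2\mU+\mD)=Q(\mD)$ and
$\varepsilon\|2\mU+\mD\|\le3\varepsilon K<\Lambda/2$. Hence, by \eqref{eq:pert},
\begin{equation}\label{eq:key}
J(\mU+\mD)-J(\mU)\;\ge\;\Re\,\hQ(\mD,2\mU+\mD)+\Lambda(b-a)
\;>\;Q(\mD)+\frac\Lambda2(b-3a).
\end{equation}
The right side is nonnegative. This is clear if $b\ge3a$. If $b<3a$, then
$a>\rho/8$, and \eqref{eq:phi} gives
\[
Q(\mD)\ge\frac{\phi^2a^2}{s}=\frac{18\Lambda a^2}{\rho}>\frac32\Lambda a .
\]

So the convex function $J$ is larger at every point of the sphere
$\|\mV-\mU\|=\rho/2$ in $\mathcal{V}_r$ than at its center. Its minimum is
therefore attained, and only strictly inside the sphere. Each row of a minimizer
is thus at distance less than $\rho/2$ from the corresponding row of $\mU$. For
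$k\ne r$, that row of $\mU$ has norm at least $\rho$ if $k\in\Nb(r)$ and is zero
otherwise. Thresholding at $\rho/2$ returns $\Nb(r)$.
\end{proof}

\begin{lemma}\label{lem:prob}
For $0<t\le1$,
\[
\PR\Big\{\sup_\theta\|\hS(\theta)-\EX\hS(\theta)\|_\infty>tB\|w\|_1\Big\}
\le2p^2e^{-Nt^2/8}.
\]
\end{lemma}

\begin{proof}
We may assume $w\ne0$. Stack the samples into
$\mathbf{z}=\mathbf{C}^{1/2}\mathbf{g}\in\mathbb{R}^{pN}$, where $\mathbf{C}$ is
their covariance matrix and $\mathbf{g}$ is standard normal. Then
$\mathbf{C}\preceq B\mathbf{I}$. Indeed, for
$\mathbf{d}_1,\dots,\mathbf{d}_N\in\mathbb{R}^p$ and
$\mathbf{d}(\theta):=\sum_n\mathbf{d}_ne^{-j2\pi\theta n}$, \eqref{eq:AB} and
Parseval's identity give
\[
\EX\Big(\sum_n\mathbf{d}_n^T\vx[n]\Big)^2
=\int_0^1\mathbf{d}^H(\theta)\mS(\theta)\mathbf{d}(\theta)\,d\theta
\le B\sum_n\|\mathbf{d}_n\|_2^2 .
\]

Fix an entry $(k,l)$, and let $Z_m:=(N/B)\,[\hR[m]-\EX\hR[m]]_{k,l}$ for
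$|m|<N$. We have $N[\hR[m]]_{k,l}=\mathbf{z}^T\mathbf{M}\mathbf{z}$ for a
zero-one matrix $\mathbf{M}$ with $N-|m|$ ones, no two in the same row or column.
The symmetric part of $\mathbf{C}^{1/2}\mathbf{M}\mathbf{C}^{1/2}/B$ therefore
has spectral norm at most $1$ and Frobenius norm at most $\sqrt N$.
Diagonalizing it shows that $Z_m$ is distributed as $\sum_ic_i(g_i^2-1)$ with
$|c_i|\le1$ and $\sum_ic_i^2\le N$. For $|y|\le1/4$,
\[
\log\EX e^{y(g_i^2-1)}=-y-\tfrac12\log(1-2y)
=\sum_{q\ge2}\frac{(2y)^q}{2q}\le\frac{y^2}{1-2|y|}\le2y^2 .
\]
Taking $y=\pm tc_i/4$ and using independence, we get
$\EX e^{t|Z_m|/4}\le2e^{Nt^2/8}$.

By Jensen's inequality, the weighted average $Z:=\sum_m|w[m]|\,|Z_m|/\|w\|_1$
also satisfies $\EX e^{tZ/4}\le2e^{Nt^2/8}$. Markov's inequality then gives
$\PR\{Z>Nt\}\le2e^{-Nt^2/8}$. By \eqref{eq:BT}, the $(k,l)$ entry of
$\hS(\theta)-\EX\hS(\theta)$ has modulus at most $B\|w\|_1Z/N$ for every
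$\theta$. A union bound over the $p^2$ entries completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Since $\EX\hR[m]=(1-|m|/N)\mR[m]$, conditions \eqref{eq:mu} and \eqref{eq:cond}
give, for every process in $\M$ and every $\theta$,
\begin{equation}\label{eq:bias}
\|\EX\hS(\theta)-\mS(\theta)\|_\infty\le\mu\le\varepsilon/2 .
\end{equation}
We apply Lemma~\ref{lem:prob} with $t:=\varepsilon/(2B\|w\|_1)$. To check that
$0<t\le1$, take a process in $\M$ with an edge $(r,k)$. Use \eqref{eq:const},
then \eqref{eq:phi} with $\mD$ supported on row $k$, and then \eqref{eq:bias}
together with $|[\mR[m]]_{k,k}|\le B$. This gives
\[
108\,\varepsilon<\frac{\phi^2}{s}\le\sup_\theta\,[\mS(\theta)]_{k,k}
\le B\|w\|_1+\frac\varepsilon2 ,
\]
so $\varepsilon\le B\|w\|_1$, as required. By Lemma~\ref{lem:prob} and
\eqref{eq:bias}, the hypothesis of Lemma~\ref{lem:det} fails for the observed
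process with probability at most
\[
2p^2\exp\Big(-\frac{N\kappa^2}{2^5\,\|w\|_1^2B^2s^3}\Big)\le\delta .
\qedhere
\]
\end{proof}

Lemma~\ref{lem:prob} is uniform in $\theta$. The proof therefore also applies to
any minimizer of the mLASSO with a continuum of frequencies, the setting of
\cite{Jung}. One replaces sums over $f$ by integrals over $[0,1)$, and $F$ by
$1$, throughout.

Finally, we show why $\M$ must contain a process with an edge: otherwise nothing
constrains $\rho$ and $\phi$, and the statement can fail. Fix $p\ge2$ and take
$A=B=F=s=N=w[0]=1$ and $\mu=0$, so that $\M$ contains only standard white noise.
Condition \eqref{eq:cond} holds if $\phi^2\rho$ is chosen so that
$\kappa=17\sqrt{\log(4p^3/\delta)}$. The mLASSO estimate for node $1$ is nonzero
whenever $|x_1[1]x_2[1]|>\lambda/2$. This event has probability at least
\[
\PR\{x_1[1]^2>\lambda/2\}^2=\exp\big(-O(\sqrt{\log(1/\delta)})\big),
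\]
which exceeds $\delta$ for small $\delta$. Letting $\rho\to0$ with $\phi^2\rho$
fixed sends the threshold to zero, and a false edge is then selected with
probability greater than $\delta$.

\begin{thebibliography}{99}

\bibitem{Dahlhaus}
R.~Dahlhaus, ``Graphical interaction models for multivariate time series,''
\emph{Metrika}, vol.~51, 2000.

\bibitem{JHBH}
A.~Jung, R.~Heckel, H.~B\"olcskei, and F.~Hlawatsch, ``Compressive nonparametric
graphical model selection for time series,'' arXiv:1311.3257, 2013.

\bibitem{MB}
N.~Meinshausen and P.~B\"uhlmann, ``High-dimensional graphs and variable
selection with the Lasso,'' \emph{Ann. Statist.}, vol.~34, no.~3, 2006.

\bibitem{BvdG}
P.~B\"uhlmann and S.~van de Geer, \emph{Statistics for High-Dimensional Data},
Springer, 2011.

\bibitem{Jung}
A.~Jung, ``Learning the conditional independence structure of stationary time
series: A multitask learning approach,'' \emph{IEEE Trans. Signal Processing},
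vol.~63, no.~21, 2015; arXiv:1404.1361.

\bibitem{JHG}
A.~Jung, G.~Hannak, and N.~G\"ortz, ``Graphical LASSO based model selection for
time series,'' \emph{IEEE Signal Processing Letters}, vol.~22, no.~10, 2015;
arXiv:1410.1184.

\bibitem{Sun}
Y.~Sun, Y.~Li, A.~Kuceyeski, and S.~Basu, ``Large spectral density matrix
estimation by thresholding,'' arXiv:1812.00532, 2018.

\bibitem{Lamperski}
A.~Lamperski, ``Non-asymptotic pointwise and worst-case bounds for classical
spectrum estimators,'' arXiv:2303.11908, 2023.

\bibitem{FanLi}
J.~Fan and R.~Li, ``Variable selection via nonconcave penalized likelihood and
its oracle properties,'' \emph{J. Amer. Statist. Assoc.}, vol.~96, 2001.

\bibitem{Rothman}
A.~J. Rothman, P.~J. Bickel, E.~Levina, and J.~Zhu, ``Sparse permutation
invariant covariance estimation,'' \emph{Electron. J. Statist.}, vol.~2, 2008.

\bibitem{Negahban}
S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu, ``A unified framework
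for high-dimensional analysis of $M$-estimators with decomposable
regularizers,'' \emph{Statist. Sci.}, vol.~27, no.~4, 2012.

\bibitem{vdG}
S.~van de Geer, ``High-dimensional generalized linear models and the Lasso,''
\emph{Ann. Statist.}, vol.~36, no.~2, 2008.

\bibitem{LM}
B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by
model selection,'' \emph{Ann. Statist.}, vol.~28, no.~5, 2000.

\bibitem{BM}
S.~Basu and G.~Michailidis, ``Regularized estimation in sparse high-dimensional
time series models,'' \emph{Ann. Statist.}, vol.~43, no.~4, 2015.

\end{thebibliography}

\end{document}
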